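# A short proof of the AGP condition for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in $\mathbb R^n$ with a maximal monotone operator and finitely many convex, continuously differentiable inequality constraints. Gárciga Otero and Svaiter proved that each of its solutions satisfies the Approximate Gradient Projection (AGP) condition, with no constraint qualification. We give a short proof of this theorem from the definition of maximal monotonicity and Brouwer's fixed point theorem. The convergence theory of the penalty method is replaced by an explicit multiplier, depending on the point, which gives the prescribed accuracy in one step. For completeness we also prove their necessity theorem for continuous operators, where the constraints may be nonconvex, and their converses, which need convex constraints and, in the set-valued case, bounded operator values along the sequence.

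**Keywords:** optimality conditions, variational inequalities, maximal monotone operators, approximate gradient projection.

## 1 Introduction

Without a constraint qualification, a solution of a constrained problem may have no Lagrange multipliers. It can still be approached by points that nearly solve a linearized problem. Martínez and Svaiter [7] made this precise for nonlinear programming with the AGP condition, and Gárciga Otero and Svaiter [3] extended the condition to variational inequalities. For continuous operators, necessity reduces to the optimization case by freezing the operator at the solution; see also Haeser and Schuverdt [5]. The main theorem of [3], Theorem 4.2 there, concerns set-valued maximal monotone operators and convex constraints, and this reduction no longer applies.

The proof in [3], the only one we know for the set-valued case, regularizes the operator and penalizes the constraints. It then invokes Gwinner's theorem [4] for the existence of penalized solutions and for their convergence as the penalty parameter tends to infinity. One could instead obtain existence from Rockafellar's sum theorem [12] and Minty's theorem [9], and convergence from the compactness argument familiar in optimization [6, 8]. Either route needs an existence theory for monotone inclusions, followed by an analysis of the limit.

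The purpose of this note is to dispense with both. We let the multiplier depend on the point, and choose it so that one instance of the monotonicity inequality already confines the point to a prescribed ball around the solution. That same instance supplies the compactness for a direct application of Brouwer's theorem. No parameter tends to infinity, and no theorem about monotone operators is quoted in the necessity proof.

The ingredients have precedents. The term $x-x^*$ and the penalty direction $h$ below are those of [3]. Our use of Brouwer's theorem is the argument of the Debrunner–Flor lemma [1] (see [10, Lemma 1.7]), and we write it out in full. The multiplier has the form of the pointwise min-norm feedback of control theory [2]. Our contribution is to use such a multiplier in place of the penalty limit.

Section 2 introduces the AGP residual, bounds it, and treats optimization problems. Section 3 covers continuous operators. These two sections contain known material. Section 4 gives the new proof, which uses only Proposition 2.1 from the earlier sections.

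## 2 The AGP condition in optimization

Throughout, $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are continuously differentiable, $t_+=\max\{t,0\}$, and

$$\Omega=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,p\},\qquad h(x)=\sum_{i=1}^p g_i(x)_+\nabla g_i(x).$$

The map $h$ is continuous. As in [3, 7], for $x\in\mathbb R^n$ and $\gamma\in[-\infty,0]$ let

$$\Omega(x,\gamma)=\left\{z\in\mathbb R^n\ \middle|\ \begin{array}{ll} g_i(x)+\langle\nabla g_i(x),z-x\rangle\le0&\text{if }\gamma<g_i(x)<0,\\ \langle\nabla g_i(x),z-x\rangle\le0&\text{if }g_i(x)\ge0\end{array}\right\}.$$

This is a closed convex set containing $x$. With $P_C$ denoting the orthogonal projection onto $C$, the *AGP residual* is

$$\rho(x,v,\gamma)=P_{\Omega(x,\gamma)}(x-v)-x.$$

Writing $d=\rho(x,v,\gamma)$, the usual characterization of the projection reads

$$\langle v+d,\ z-x-d\rangle\ge0\qquad\forall z\in\Omega(x,\gamma).\tag{1}$$

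The following estimate is implicit in [3, 7].

**Proposition 2.1.** *For all $x,v\in\mathbb R^n$, $\mu\ge0$ and $\gamma\in[-\infty,0]$,*

$$\|\rho(x,v,\gamma)\|\le\|v+\mu h(x)\|.$$

*Proof.* Let $d=\rho(x,v,\gamma)$. Taking $z=x$ in (1) gives $\|d\|^2\le-\langle v,d\rangle$. Since $x+d\in\Omega(x,\gamma)$, we have $\langle h(x),d\rangle\le0$. Hence $\|d\|^2\le-\langle v+\mu h(x),d\rangle\le\|v+\mu h(x)\|\,\|d\|$. $\square$

A point $x^*\in\Omega$ *satisfies the AGP condition* for an operator $T$, possibly set-valued, if for all $\gamma\in[-\infty,0]$ and $\epsilon,\delta>0$ there are $x$ and $v$ with

$$\|x-x^*\|<\delta,\qquad v\in T(x),\qquad\|\rho(x,v,\gamma)\|<\epsilon.\tag{2}$$

Equivalently, for each $\gamma$ there are sequences with

$$x^k\to x^*,\qquad v^k\in T(x^k),\qquad\rho(x^k,v^k,\gamma)\to0.\tag{3}$$

For optimization problems one takes $T=\nabla f$. The next result is due to [7], and the proof is a form of the classical penalty argument [6, 8].

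**Theorem 2.2.** *Let $x^*$ be a local minimizer on $\Omega$ of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$. For every $\epsilon>0$ there are $x\in\mathbb R^n$ and $\mu\ge0$ with*

$$\|x-x^*\|<\epsilon,\qquad\nabla f(x)+\mu h(x)=x^*-x.$$

*In particular, $x^*$ satisfies the AGP condition for $\nabla f$.*

*Proof.* Let $B$ be the closed ball with center $x^*$ and radius $\epsilon$. We may shrink $\epsilon$ so that $x^*$ minimizes $f$ on $\Omega\cap B$. Put

$$\psi(x)=f(x)-f(x^*)+\tfrac12\|x-x^*\|^2,\qquad q(x)=\tfrac12\sum_{i=1}^p\big(g_i(x)_+\big)^2,$$

so that $\nabla q=h$. The compact set $\{x\in\partial B\mid\psi(x)\le0\}$ misses $\Omega$, so $q$ is positive on it. Thus $\psi+\mu q>0$ on $\partial B$ for some $\mu\ge0$. Since $\psi+\mu q$ vanishes at $x^*$, it attains its minimum over $B$ at an interior point $x$, where its gradient is zero. The last assertion follows from Proposition 2.1. $\square$

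## 3 The AGP condition for continuous operators

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. A point $x^*\in\Omega$ solves $VIP(F,\Omega)$ if $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in\Omega$. The two results of this section are Theorem 3.1 and Corollary 3.2 of [3], with essentially the same proofs.

**Theorem 3.1.** *Every solution $x^*$ of $VIP(F,\Omega)$ satisfies the AGP condition for $F$.*

*Proof.* The point $x^*$ minimizes $\langle F(x^*),\cdot\rangle$ on $\Omega$. By Theorem 2.2 there are points $x$ arbitrarily close to $x^*$ with $F(x^*)+\mu h(x)=x^*-x$ for some $\mu\ge0$. For such points Proposition 2.1 gives

$$\|\rho(x,F(x),\gamma)\|\le\|F(x)-F(x^*)\|+\|x-x^*\|,$$

and the right side tends to zero as $x\to x^*$. $\square$

We state the converse in a form that also serves in the next section.

**Proposition 3.2.** *Let the $g_i$ be convex and let $\gamma\in[-\infty,0]$. If $x^k\to x^*$, $v^k\to v^*$ and $\rho(x^k,v^k,\gamma)\to0$, then $\langle v^*,z-x^*\rangle\ge0$ for all $z\in\Omega$. In particular, if $x^*\in\Omega$ and (3) holds with $T=F$, then $x^*$ solves $VIP(F,\Omega)$.*

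*Proof.* For $z\in\Omega$, convexity gives $g_i(x^k)+\langle\nabla g_i(x^k),z-x^k\rangle\le g_i(z)\le0$. Hence $z\in\Omega(x^k,\gamma)$. Write (1) for $(x^k,v^k)$ and let $k\to\infty$. $\square$

## 4 The AGP condition for maximal monotone operators

An operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if $\langle v-u,x-y\rangle\ge0$ for all $(x,v)$ and $(y,u)$ in its graph $\operatorname{gph}T$. It is *maximal monotone* if, in addition, it has no proper monotone extension, that is,

$$\langle v-u,x-y\rangle\ge0\quad\forall(y,u)\in\operatorname{gph}T\qquad\Longrightarrow\qquad v\in T(x).\tag{4}$$

A point $x^*\in\Omega$ solves $VIP(T,\Omega)$ if there is $v^*\in T(x^*)$ with

$$\langle v^*,z-x^*\rangle\ge0\qquad\forall z\in\Omega.\tag{5}$$

We use Brouwer's theorem in its usual form: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

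**Theorem 4.1** ([3, Theorem 4.2]). *Let $T$ be maximal monotone, let the $g_i$ be convex and continuously differentiable, and let $x^*$ solve $VIP(T,\Omega)$. For every $\epsilon>0$ there are $x\in\mathbb R^n$ and $v\in T(x)$ such that*

$$\|\rho(x,v,\gamma)\|\le\|x-x^*\|\le\epsilon\qquad\forall\gamma\in[-\infty,0].$$

*Consequently $x^*$ satisfies the AGP condition (2), and there are sequences satisfying (3).*

*Proof.* Take $v^*\in T(x^*)$ as in (5).

*The multiplier.* By convexity, $\langle\nabla g_i(x),x-x^*\rangle\ge g_i(x)-g_i(x^*)\ge g_i(x)$. Therefore

$$\langle h(x),x-x^*\rangle>0\qquad\forall x\notin\Omega.\tag{6}$$

Define $\mu(x)=0$ for $x\in\Omega$, and

$$\mu(x)=\frac{\big(\langle v^*,x^*-x\rangle-\epsilon^2\big)_+}{\langle h(x),x-x^*\rangle}\qquad\text{for }x\notin\Omega.$$

By (5), the numerator vanishes on a neighborhood of $\Omega$. So $\mu$ is continuous and nonnegative on $\mathbb R^n$, and $\mu(x)\langle h(x),x-x^*\rangle$ equals the numerator at every $x$. Thus the continuous map $G(x)=x-x^*+\mu(x)h(x)$ satisfies

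$$\langle v^*+G(x),x-x^*\rangle\ge\|x-x^*\|^2-\epsilon^2\qquad\forall x\in\mathbb R^n.\tag{7}$$

*The point.* For $(y,u)\in\operatorname{gph}T$ consider the closed set

$$A(y,u)=\{x\in\mathbb R^n\mid\langle u+G(x),x-y\rangle\le0\}.$$

Suppose $x$ belongs to all these sets. Then $v=-G(x)$ lies in $T(x)$ by (4). Since $x\in A(x^*,v^*)$, inequality (7) gives $\|x-x^*\|\le\epsilon$. Finally, $v+\mu(x)h(x)=x^*-x$, so $\|\rho(x,v,\gamma)\|\le\|x-x^*\|$ by Proposition 2.1. It remains to show that such an $x$ exists.

The set $A(x^*,v^*)$ is compact by (7). So, if there were no such $x$, finitely many sets $A(y_j,u_j)$, $j=1,\dots,m$, would have empty intersection. The continuous functions $a_j(x)=\langle u_j+G(x),x-y_j\rangle_+$ would then have no common zero. By Brouwer's theorem, the map

$$x\mapsto\frac{\sum_j a_j(x)\,y_j}{\sum_j a_j(x)}$$

has a fixed point $\bar x$ in the convex hull of $y_1,\dots,y_m$. Put $\lambda_j=a_j(\bar x)/\sum_l a_l(\bar x)$. Since $\sum_j\lambda_j(\bar x-y_j)=0$, the terms containing $G(\bar x)$ cancel in the first sum below, and monotonicity gives

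$$0<\sum_j\lambda_j\langle u_j+G(\bar x),\bar x-y_j\rangle=\sum_{j,l}\lambda_j\lambda_l\langle u_j,y_l-y_j\rangle=-\sum_{j<l}\lambda_j\lambda_l\langle u_j-u_l,y_j-y_l\rangle\le0,$$

a contradiction. $\square$

**Remark 4.2.** As in [3], there is no constraint qualification and no assumption on the position of $\Omega$ relative to the domain of $T$. The proof also gives two extensions without any change.

1. Condition (5) is used only through $\langle v^*,z-x^*\rangle>-\epsilon^2$ for all $z\in\Omega$. For a given $\epsilon$, the estimate therefore holds for any $x^*\in\Omega$ and $v^*\in T(x^*)$ satisfying this weaker inequality.

2. Convexity is used only to obtain (6). It therefore suffices that the continuously differentiable functions $g_i$ be pseudoconvex, meaning that $g_i(z)<g_i(x)$ implies $\langle\nabla g_i(x),z-x\rangle<0$. In that case $h$ need not be monotone, as $n=p=1$ and $g_1=\arctan$ show.

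We finish with the converse statements, Theorem 4.4 and Corollary 4.5 of [3], whose proofs we follow.

**Theorem 4.3.** *Let $T$ be maximal monotone, let the $g_i$ be convex, and let $x^*\in\Omega$. If (3) holds for some $\gamma\in[-\infty,0]$ with $\{v^k\}$ bounded, then $x^*$ solves $VIP(T,\Omega)$.*

*Proof.* Along a subsequence, $v^k$ converges to some $v^*$. For each $(y,u)\in\operatorname{gph}T$ the inequality $\langle v^k-u,x^k-y\rangle\ge0$ passes to the limit, so $v^*\in T(x^*)$ by (4). Proposition 3.2 gives (5). $\square$

**Corollary 4.4.** *Let $T$ be maximal monotone, let the $g_i$ be convex, and let $\gamma\in[-\infty,0]$. If $\Omega$ is contained in the interior of the domain of $T$, then $x^*\in\Omega$ solves $VIP(T,\Omega)$ if and only if there are sequences satisfying (3).*

*Proof.* Necessity is Theorem 4.1. A maximal monotone operator on $\mathbb R^n$ is bounded on a neighborhood of each interior point of its domain [11]. Hence any sequence $\{v^k\}$ as in (3) is bounded, and Theorem 4.3 applies. $\square$

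## References

[1] Debrunner, H., and Flor, P. Ein Erweiterungssatz für monotone Mengen. *Arch. Math. 15* (1964), 445–447.

[2] Freeman, R. A., and Kokotović, P. V. Inverse optimality in robust stabilization. *SIAM J. Control Optim. 34* (1996), 1365–1391.

[3] Gárciga Otero, R., and Svaiter, B. F. A new condition characterizing solutions of variational inequality problems. Preprint, June 12, 2005; published in *J. Optim. Theory Appl. 137* (2008), 89–98. Statement numbers refer to the preprint.

[4] Gwinner, J. On the penalty method for constrained variational inequalities. In *Optimization: theory and algorithms (Confolant, 1981)*, vol. 86 of *Lecture Notes in Pure and Appl. Math.* Dekker, New York, 1983, pp. 197–211.

[5] Haeser, G., and Schuverdt, M. L. On approximate KKT condition and its extension to continuous variational inequalities. *J. Optim. Theory Appl. 149* (2011), 528–539.

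[6] Haeser, G., and dos Santos, D. O. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335.

[7] Martínez, J. M., and Svaiter, B. F. A practical optimality condition without constraint qualifications for nonlinear programming. *J. Optim. Theory Appl. 118* (2003), 117–133.

[8] McShane, E. J. The Lagrange multiplier rule. *Amer. Math. Monthly 80* (1973), 922–925.

[9] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J. 29* (1962), 341–346.

[10] Phelps, R. R. Lectures on maximal monotone operators. arXiv:math/9302209.

[11] Rockafellar, R. T. Local boundedness of nonlinear, monotone operators. *Michigan Math. J. 16* (1969), 397–407.

[12] Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc. 149* (1970), 75–88.
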